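# Pruned dynamic programming on graphs: a dichotomy for exact least-squares segmentation in minor-closed classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruned dynamic programming (DP) segments a sequence of $n$ observations exactly by storing the optimal cost as a function of the mean of one segment. This function has at most $2n-1$ pieces. We ask on which graphs it stays small, when each vertex carries one real observation, segments are connected sets and the loss is quadratic. For minor-closed classes, the boundary is given by the series-parallel graphs. If a class omits even one of them, the function has $2^{n^{o(1)}}$ pieces, and a pruned DP finds an optimal segmentation of rational data in time $2^{n^{o(1)}}$ times a polynomial in the input length. If a class contains them all, the function can have $2^{n^{c}}$ pieces for a constant $c>0$, and the problem is NP-hard for data written in binary. Under the Exponential Time Hypothesis, this determines the minor-closed classes on which exact segmentation is NP-hard. The same classification holds for the Potts model with real labels.

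## 1 Introduction

Fitting a piecewise constant signal on a graph generalizes multiple change-point detection to images, maps and networks. If the segment means are restricted to a finite grid, standard DP solves the problem on every class of bounded treewidth. For sequences, Rigaill [14] removed the grid by storing the cost as a function of the last mean, and proved that at most $2n-1$ intervals are needed. We ask how far beyond sequences this can be done.

Functional pruning also applies to penalized costs [12], and related piecewise representations have been used on trees [10]. Li and Han [11] recently gave a polynomial algorithm for the real-valued Potts model on trees, near-quadratic for quadratic losses. On general graphs Potts minimization is NP-hard [3], and the approximation algorithm of Fan and Guan [7] uses a grid. Del Pia and Khajavirad [6] showed that box-constrained quadratic programming is polynomial on forests and NP-hard at treewidth two. Their problem allows products of real variables, which segmentation does not. We know of no classification of graph classes for exact segmentation.

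Let $G$ be a simple graph with $n$ vertices and observations $Y_v\in\mathbb R$. A *segmentation* $m$ is a partition of the vertices into connected sets. Given $\beta\ge0$, its cost is

$$\sum_{r\in m}\ \min_{\mu\in\mathbb R}\sum_{v\in r}(Y_v-\mu)^2+\beta\cdot\#\{\text{edges between different segments}\}.$$

The *$K$-segment problem* has $\beta=0$ and exactly $K$ segments. The *Potts problem* has $\beta>0$ and any number of segments. Let $H_{K,v}(\mu)$ be the least cost with $K$ segments when the segment of $v$ is fitted by $\mu$. Following [14], the *order* of this piecewise quadratic function is its number of intervals. A graph is *series-parallel* if it has treewidth at most two.

**Theorem 1.1** *Let $\mathcal G$ be a minor-closed class of graphs.*

*(a) Suppose that $\mathcal G$ omits some series-parallel graph, and let $\alpha>0$. On graphs of $\mathcal G$, every $H_{K,v}$ has order $2^{O(n^\alpha)}$. For rational input, the $K$-segment and Potts problems can be solved in time $2^{O(n^\alpha)}$ times a polynomial in the input length. The constants depend only on $\mathcal G$ and $\alpha$.*

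*(b) Suppose that $\mathcal G$ contains all series-parallel graphs. Then for infinitely many $n$ some $H_{K,v}$ has order at least $2^{n^c}$, where $c>0$ is absolute. Both problems are NP-hard on $\mathcal G$ for rational input written in binary.*

The Exponential Time Hypothesis [9] rules out solving 3-SAT on $N$ variables in time $2^{o(N)}$. Under it, taking $\alpha$ small shows that either problem is NP-hard on $\mathcal G$ if and only if $\mathcal G$ contains all series-parallel graphs.

Part (a) is the main result. It covers forests, graphs of bounded pathwidth, $k$-outerplanar graphs and $K_{2,t}$-minor-free graphs, for fixed $k$ and $t$. It still applies when a bounded number of vertices with arbitrary neighbours are added. The constants are very large, and we do not determine the growth rate within case (a). Part (b) needs long numbers: for integer data of polynomial size, a polynomial grid contains every possible mean.

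The difficulty in (a) is that two segments can influence each other across a third. The pattern of interactions therefore need not be a minor of $G$. We prove that a sufficiently rich pattern still forces any given series-parallel minor. Chudnovsky et al. [5] describe the series-parallel graphs that exclude such a minor, and use the same series and parallel doublings as we do. Our host graph is arbitrary, and we do not use their theorem. Recursive counting of parametric optima goes back to Gusfield [8], and recursive constructions with many optima to Carstensen [4].

Sections 2 and 3 define the candidates and the algorithm, and Section 4 gives an example. Section 5 proves (a), using a graph theorem proved in the appendix. Section 6 proves (b).

## 2 From sequences to graphs

Add a loop at each vertex to carry its observation, and let $E$ be the set of edges, loops included. For $P\subseteq E$, let $V(P)$ be the set of ends of its edges, and let $\partial P=V(P)\cap V(E\setminus P)$.

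A *configuration* on $P$ is a set $m$ of non-loop edges of $P$. Its segments are the components of $(V(P),m)$. Its *type* consists of its number of segments and the partition it induces on $\partial P$.

The *functional cost* of $m$ takes one value for each class of $\partial P$. It is the loss on the loops of $P$, minimized over the values of the other segments, plus $\beta$ for each non-loop edge of $P\setminus m$. It is a polynomial of degree at most two. We number the edges and break ties in favour of the smaller $\sum_{e\in m}2^e$. A configuration is a *candidate* if it is the best of its type for some boundary values.

**Proposition 2.1** *Let $m$ be the best configuration of its type on $P$ for given boundary values, and give its other segments their optimal values. For every $Q\subseteq P$, the configuration $m\cap Q$ is the best of its type on $Q$ for the values induced on $\partial Q$.*

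**Proof** Replacing $m\cap Q$ by a better configuration of the same type would improve $m$ without changing its type on $P$. ■

## 3 Algorithm

Suppose that $G$ has no $J$-minor, where $J$ is a fixed series-parallel graph. As $J$ is planar, the treewidth of $G$ is at most a constant $w$ [15]. Hence $|E|=O(n)$. From a tree decomposition [2] we compute a rooted binary tree with leaf set $E$ such that $|\partial E_u|\le w+1$ for every node $u$. Here $E_u$ is the set of leaves below $u$.

A *piece* is a set $E_u$, or a set $E_u\setminus E_v$ with $v$ below $u$. It has at most $b=2w+2$ boundary vertices.

**Proposition 3.1** *For every $\varepsilon>0$ there is $r(\varepsilon)$ such that a piece with at most $t$ edges, where $\varepsilon t\ge1$, can be partitioned into at most $r(\varepsilon)$ pieces with at most $\varepsilon t$ edges each.*

**Proof** A piece $E_u\setminus E_v$ consists of the subtrees hanging from a path. Removing a median one leaves two pieces of at most half the size. A subtree with $s\ge2$ leaves has a node with between $s/3$ and $2s/3$ leaves below it. Thus a piece of size $s\ge2$ splits into at most four pieces of size at most $2s/3$. Iterate. ■

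We use one fact from real algebraic geometry [1]. For fixed $b$, any $N$ polynomials of degree at most two in $b$ variables realize $O(N^b)$ sign vectors. For rational coefficients, these vectors can be listed in polynomial time.

**Algorithm 1** Pruned DP on a graph

```
for each node u, from the leaves to the root do
  if u is a leaf then List(u) := all configurations on E_u
  else List(u) := all unions of one member of each child's list
  for each type do
    list the sign vectors of the pairwise differences of functional costs
    delete the configurations that are best for no sign vector
  end for
end for
```

By Proposition 2.1 and induction, List($u$) is the set of candidates on $E_u$. At the root it holds an optimal segmentation for every $K$. All coefficients have polynomial length, so the time is polynomial in the input length and the largest list size.

The lists also bound the order. Root the tree next to the loop at $v$. Then $H_{K,v}$ is a minimum of quadratics indexed by candidates on the other child of the root. A minimum of $N$ quadratics has order at most $2N-1$ [14, Theorem A.3]. It therefore suffices to count candidates.

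## 4 An example

Take $\beta=0$ and a four-cycle. Two opposite vertices form the boundary and have values $\mu,\mu'$. The other two carry observations $y>0$ and $-y$. Consider the type with two segments, one for each boundary vertex.

**Step 1** The half containing $y$ has two candidates, with costs $(y-\mu)^2$ and $(y-\mu')^2$. The other half is similar.

**Step 2** Merging gives four configurations. If $|\mu|,|\mu'|<y$, the best one gives $y$ to the larger value and $-y$ to the smaller. Its cost is

$$2y^2+\mu^2+\mu'^2-2y|\mu-\mu'|.\tag{1}$$

The last term couples two different segments. Once the chosen edges are known, however, the cost is a function of $\mu$ plus a function of $\mu'$. Section 5 removes such couplings by revealing a little information. Section 6 amplifies them.

## 5 Worst case complexity

### 5.1 Cells

Consider a graph whose vertices are partitioned into connected segments. A segment is *inner* to a vertex set $B$ if it is contained in $B$, and *outer* otherwise. One set *touches* another if they meet or are joined by an edge.

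A *cell* is a pair $(A,B)$. Its *body* $B$ is a vertex set. Its set of *terminals* $A$ consists of at most $b$ outer segments, and includes every outer segment that meets $B$.

A cell with at least two terminals is *0-deep* if every two terminals are joined by a path with all internal vertices in $B$. It is *$(k+1)$-deep* if there is a family of $k$-deep cells, with pairwise disjoint bodies contained in $B$, such that:

- **(D1)** Every terminal of a member belongs to $A$ or is inner to $B$, and it is inner to no member's body. Every member has a terminal inner to $B$.
- **(D2)** After removing any six or fewer members, every two terminals $x,y\in A$ are still joined by a *chain*. This is a sequence of distinct segments $x=h_0,h_1,\dots,h_l=y$, with $h_1,\dots,h_{l-1}$ inner to $B$, together with $l$ distinct members, the $i$-th having $h_{i-1}$ and $h_i$ as terminals.

By Theorem A.1, there is $k^*$, depending only on $b$ and $J$, such that no graph without a $J$-minor has a $k^*$-deep cell.

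### 5.2 Revealing a candidate

Fix $\alpha>0$, a piece $P_0$ with $s$ edges, and a candidate $m$ on $P_0$. We work in the graph formed by $P_0$, with the segments of $m$. Boundaries are still taken in $G$. We will describe $m$ on a growing set $D$ of *revealed* edges, initially empty.

A *region* is a pair $(Q,P)$, where $P\subseteq P_0$ is a piece and $Q\subseteq P\setminus D$, with the following property:

> If a segment meets $V(Q)$ but not $\partial P$, then all edges incident with it lie in $Q\cup D$.

These segments, together with $V(Q)\setminus\partial Q$, form the body of the region. Its terminals are the segments that meet both $V(Q)$ and $\partial P$. This defines a cell, and enlarging $D$ outside $Q$ does not change it. We use three properties.

1. If $P$ is partitioned into pieces $P_i$, every $(Q\cap P_i,P_i)$ is a region.
2. If two regions satisfy $Q'\subseteq Q$ and $P'\subseteq P$, their bodies are nested. A terminal of $(Q,P)$ that meets $V(Q')$ is a terminal of $(Q',P')$.
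3. Regions with disjoint edge sets have disjoint bodies, and no terminal of one is inner to the body of the other.

The first two hold because a segment that meets $V(P')$ but not $\partial P'$ has all its incident edges in $P'$. The third holds because the body of $(Q,P)$ is incident only with edges of $Q\cup D$.

The *bridges* of $Q$ are the classes of its edges under connection through vertices outside $\partial Q$. A *script* is a sequence of steps of two kinds.

- A *naming step* introduces an edge set. This may be a piece inside $P_0$, or the union, intersection or difference of two named sets. It may also be the union of the bridges of a named set $Q$ that meet a given $Z\subseteq\partial Q$.
- A *revealing step* of scale $\rho$ takes disjoint named regions $(Q_i,P_i)$ with $|P_i|\le\rho s$ and with at most $b$ terminals in total. It adds all the $Q_i$ to $D$. Its *price* is $\rho^\alpha$, whatever the number of regions.

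To *split* $(Q,P)$ is to reveal some edges of $Q$ and partition the rest into two regions $(Q',P)$ and $(Q'',P)$, each with fewer terminals.

**Lemma 5.1** *For every $k\ge0$ and $\eta>0$ there is $R$ with the following property. Let $(Q,P)$ be a named region that has at least two terminals and is not $k$-deep. If $|P|\le\rho s$ and $\rho s\ge R$, it can be split in at most $R$ steps of total price at most $\eta\rho^\alpha$.*

**Proof** Let $B$ be the body. We use induction on $k$.

For $k=0$, some terminals $x,y$ are joined by no path with interior in $B$. Let $Z$ consist of the vertices of $\partial Q$ that lie in $x$ or in a component of $B$ touching $x$. Let $Q'$ be the union of the bridges meeting $Z$, and let $Q''=Q\setminus Q'$.

A segment that meets a bridge, and is not confined to its non-boundary vertices, contains a vertex of $\partial Q$ in that bridge. Hence $Q''$ avoids $x$, and no inner segment meets both $Q'$ and $Q''$. By the choice of $x$ and $y$, the set $Q'$ avoids $y$. This is a split of price zero.

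Now suppose that the region is not $(k+1)$-deep. Choose $\varepsilon$ with $8\varepsilon^\alpha\le\eta$, and put $r=r(\varepsilon)$. Divide the region into at most $r$ regions whose pieces have size at most $\varepsilon\rho s$.

As long as one of these small regions has at least two terminals and is not $k$-deep, split it. At most $r2^b$ splits occur. By induction, with $1/(r2^b)$ in place of $\eta$, their total price is at most $(\varepsilon\rho)^\alpha$. Then reveal, in a single step, all small regions whose terminals are all terminals of $(Q,P)$.

The remaining small regions with at least two terminals are $k$-deep and satisfy (D1). So (D2) fails for some $x,y$ and some set of at most six members. Reveal those members one at a time. The total price is now at most $8(\varepsilon\rho)^\alpha$.

Call a segment *reached* if it is $x$, or if it is inner to $B$ and joined to $x$ by a chain of remaining members. Let $Q'$ be the union of the remaining small regions that have a reached terminal. Let $Q''$ be the union of the others. Then $Q'$ avoids $y$ and $Q''$ avoids $x$. An inner segment meeting both would be a terminal of a small region on each side, and would be reached, which is impossible. So this is a split. The number of steps is bounded in terms of $k,\eta,\alpha,b$. ■

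### 5.3 Counting candidates

Let $N(t)$ be the largest number of candidates on a piece with at most $t$ edges, over all graphs without a $J$-minor and all data. We prove that $\log N(t)=O(t^\alpha)$, which gives Theorem 1.1(a).

Let $s$ exceed a sufficiently large constant, and choose $\varepsilon$ with $2\varepsilon^\alpha\le1/(4b)$. Divide $(P_0,P_0)$ into regions whose pieces have size at most $\varepsilon s$. No region is $k^*$-deep. By Lemma 5.1 we can therefore split until every region has at most one terminal, at total price at most $\varepsilon^\alpha$. Then reveal, in one step, all regions whose terminal meets $\partial P_0$.

The script has $O(1)$ steps, and its scales satisfy

$$\sum_j\rho_j^\alpha\le\frac1{4b}.\tag{2}$$

At the end, $(P_0\setminus D,P_0)$ is a region with no terminals.

We attach a *record* to $m$, consisting of the script and the following data. For each region $(Q,P)$, just before it is revealed, we note the type of $m$ on $Q\cup D$. We number the terminals of that step from $1$ to at most $b$, and note which vertices of $\partial(Q\cup D)$ lie in each. We also note the type of $m$ on $P_0$.

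There are $O(s^2)$ pieces inside $P_0$. Every boundary that occurs lies in the union of the boundaries of the $O(1)$ named pieces. Hence there are only $s^{O(1)}$ records.

Fix a record and suppose that $m\cap D$ is known. Consider a region $(Q,P)$ in the next revealing step, of scale $\rho$. By Proposition 2.1, $m\cap P$ is a candidate on $P$. Thus $m\cap Q$ belongs to a known list of at most $N(\rho s)$ sets. Complete each of these with $m\cap D$, and keep those that have the recorded type on $Q\cup D$. Again by Proposition 2.1, the true one is the best for the true boundary values.

Differences between their functional costs depend only on the values of the terminals. Indeed, a non-terminal segment that meets $\partial(Q\cup D)$ cannot meet $V(Q)$, by the definition of a region. Its contribution is therefore the same for every member of the list.

The outcome of the whole step is thus determined by the signs of $O(N(\rho s)^2)$ quadratics in $b$ variables. It has $O(N(\rho s)^{2b})$ possible values. For the final region we compare all completions of the recorded type. As it has no terminals, the differences are constants, and there is only one outcome.

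It follows that the logarithm of the number of candidates on $P_0$ is at most

$$O(\log s)+2b\max\sum_j\log N(\rho_js),$$

where the maximum is over scales satisfying (2). If $\log N(t)\le Ct^\alpha$ for $t<s$, this is at most $O(\log s)+Cs^\alpha/2$. For large $C$ it is at most $Cs^\alpha$. Bounded values of $s$ are covered by $N(s)\le2^s$. This completes the induction. ■

## 6 Complexity on series-parallel graphs

### 6.1 Simulating long integers

A *program* is a polynomial $F$ of degree at most two with integer coefficients, to be minimized. Each variable is either real or an $\ell$-bit integer, ranging over $\{0,\dots,2^\ell-1\}$. No product of two distinct real variables occurs. The square of each real variable has a positive perfect square as its coefficient. In the graph of $F$, two variables are adjacent when their product occurs.

**Lemma 6.1** *Let $F$ be a program with a series-parallel graph, whose integer variables have one bit or $2^j$ bits. In time polynomial in its length and in $2^j$, one can compute a function*

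$$F^*(x,\sigma)=a+\sum_u\Big[x_u^2+x_u\Big(a_u+\sum_ia_{ui}\sigma_i\Big)\Big],\qquad x_u\in\mathbb R,\ \sigma_i=\pm1,$$

*with rational coefficients, a series-parallel graph, the same minimum, and at most $2^{O(j+1)}$ times as many terms. Up to rescaling, each real variable of $F$ takes the same set of values at the minimizers of $F$ and of $F^*$.*

**Proof** We first halve the length $2\ell$ of the long variables. For each such variable $y$, introduce a real variable $z_y$. Substitute $y=s+2^\ell s'$ in every term and expand. Give each occurrence of a digit its own fresh pair $(s,s')$ of $\ell$-bit variables, of which that occurrence uses one. Call the result $\tilde F$. For each fresh pair, add the penalty

$$\lambda\,(z_y-s-2^\ell s')^2.$$

To choose the weights, write $\tilde F=\sum_u(\lambda_ux_u^2+x_uL_u)+L_0$, where $L_0$ and the $L_u$ depend only on integer variables. Let $T\ge1$ be the termwise upper bound on $|L_0|+\sum_u|L_u|$. Then $\tilde F\ge-2T^2$ and $\min F\le T$. Take integer weights $\lambda\ge8T^2$ whose sum, for each $y$, is a perfect square.

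If two pairs for the same $y$ disagree, their penalties total at least $4T^2$, so the point is not a minimizer. If all pairs agree, the penalties vanish at $z_y=y$ and we recover $F$.

In the graph, edges are replaced by parallel paths, cycles and edges are attached at single vertices, and triangles are erected on edges. These operations preserve treewidth at most two. The number of terms grows by a constant factor. So does a common bound on the coefficient lengths, on $\ell$, and on the logarithm of the number of terms. Hence $j$ rounds take polynomial time and leave only one-bit variables.

Write each bit as $(1+\sigma)/2$. Cancel each term $c\sigma\sigma'$ by adding $(x+\sigma-c\sigma'/2)^2$, with a new real variable $x$. This subdivides an edge. Cancel each term $c\sigma$ in the same way, taking $\sigma'=1$. Finally, rescale the real variables. ■

### 6.2 Realizing the program

We build a graph with three kinds of *centres*, each having prescribed *levels*:

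- a centre $u$ with level $0$ for each $x_u$;
- a centre $i$ with levels $\pm2$ for each $\sigma_i$;
- a centre $ui$ with levels $\pm1$ whenever $a_{ui}\ne0$.

Let $q$ be a large constant times the number of terms of $F^*$, and let $M=2q$. Take a rational $\delta>0$ such that all $M\delta|a_u|$ and $M\delta|a_{ui}|$ are at most $1$.

The centres $u,i,ui$ are pairwise *tied*. As in Section 4, a tie consists of two common neighbours of degree two, with observations $\pm y$. We take $y=3+M\delta a_{ui}/2$ between $u$ and $i$, and $y=3$ otherwise.

A centre with levels $\pm c$ has observation $0$ and $2q$ pendant paths of 100 vertices. Half of these paths have all observations equal to $c$, and half equal to $-c$. A centre $u$ has observation $-M\delta a_u/2$. It has pendant vertices with observation $0$, so many that its pendant vertices and ties number $M-1$ in total. This graph is series-parallel, and its size is at most quadratic in the number of terms.

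Charge a penalty of 100, either per segment or per edge between segments. The following argument applies to an optimal segmentation in both cases.

Suppose that the value of a centre is at distance $e$ from its nearest level. If it has two levels, its pendant paths cost at least $100q(1+\min(e^2,1))$. Otherwise its pendant vertices cost at least $q\min(e^2,1)$. Putting all centres at levels costs $100q$ per two-level centre, plus a constant per term of $F^*$. By the choice of $q$, every centre therefore has $e\le1/4$.

Tied centres thus have different values, so no segment contains two centres. Each vertex of a tie joins the nearer of its two centres, since this costs less than 100. The loss of a tie is then given by (1). Pendant paths and vertices at the centre's level join its segment. Each other pendant path forms one segment.

The values of $i$ and $ui$ have opposite signs. Otherwise, negate the value of $ui$ and reassign its pendant paths and ties. By (1), this gains at least $9$ in its tie with $i$ and loses at most $3$ in its tie with $u$.

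The segmentation is therefore determined by the signs $\sigma_i$ of the centres $i$. All segmentations of this form have the same number $K$ of segments and the same penalty. By symmetry, the losses of the segments of $i$ and $ui$ do not depend on $\sigma$. The segment of $u$ has $M$ observations. Their sum of squares does not depend on $\sigma$, and their sum is

$$-\tfrac12M\delta\Big(a_u+\sum_ia_{ui}\sigma_i\Big).$$

If this segment is fitted by $\delta x_u$, the total cost is a known constant plus $M\delta^2F^*(x,\sigma)$.

Minimizing $F$ thus reduces to the Potts problem. It also reduces to the $K$-segment problem, because every optimum for the penalty per segment has exactly $K$ segments.

**Proof of Theorem 1.1(b)** For a Subset Sum instance with positive integers $c_1,\dots,c_p$ and target $c$, take

$$F=\sum_{t=1}^p(y_t-y_{t-1}-c_ts_t)^2,\qquad y_0=0,\quad y_p=c.$$

The $s_t$ are bits, and the other $y_t$ have $2^j$ bits, with $j$ just large enough for all partial sums. The graph is a chain of triangles. The minimum is zero exactly when the instance has a solution. This proves NP-hardness.

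For the order, take $F=(x-y)^2$, where $x$ is real and $y$ has $2^j$ bits. The resulting graph has $2^{O(j)}$ vertices. At the centre $v$ of $x$, the function $H_{K,v}$ with $\beta=0$ has $2^{2^j}$ global minimizers. It is strictly convex on each of its intervals, so its order is at least $2^{2^j}$. ■

## A Lemmas and proofs

In this appendix $G$ is any graph whose vertices are partitioned into connected segments, and $b$ is fixed.

**Theorem A.1** *For every series-parallel graph $J$ there is $k^*=k^*(b,J)$ such that every graph with a $k^*$-deep cell has a $J$-minor.*

### A.1 Links and networks

**Definition A.1.1** Let $B$ be a vertex set met by at most $b$ outer segments, and let $x,y$ be distinct outer segments. A *route* is a path from $x$ to $y$ with all internal vertices in $B$. The triple $(x,y,B)$ is a *link*, with *ends* $x,y$ and body $B$, if for any six or fewer vertices of outer segments, some route has none of them as an internal vertex.

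**Definition A.1.2** A link of *height* $0$ is just a link. A link of height $k+1$ is a link $(x,y,B)$ together with an *expansion*. This is a multigraph formed by two edge-disjoint $x$–$y$ paths, each of length at least two, whose other vertices are inner segments. Each edge $uv$ carries a link $(u,v,B')$ of height $k$. The bodies $B'$ are disjoint subsets of $B$, and no vertex of the expansion is inner to any of them.

Substituting expansions for edges $j$ times gives the $j$-th *network* of the link. The edges of these networks are the *sublinks*, and their vertices are the *hubs*. A link can be *truncated* to a smaller height by forgetting its last expansions. The following facts hold by induction.

- The bodies in one network are disjoint, and no vertex of that network is inner to any of them.
- In the $j$-th network, $j\ge1$, every vertex lies on an $x$–$y$ path and every edge lies on a cycle. There are $2^j$ edge-disjoint $x$–$y$ paths.
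- The second network has a cycle of length at least four, and an edge with both ends inner to $B$.

**Lemma A.2** *Any two terminals of a $(3k+1)$-deep cell form, with its body, a link of height $k$.*

**Proof** Concatenating paths along a chain shows that a 1-deep cell is 0-deep. By induction, a $(j+1)$-deep cell is $j$-deep. The same concatenation proves the case $k=0$, if we first remove the members whose bodies contain a forbidden vertex.

Next, two terminals $x,y$ of a $(j+2)$-deep cell are joined by a chain of at least two $j$-deep cells with disjoint bodies. To see this, take a chain given by (D2). If it has length one, its member has a third terminal $t$ inner to the body, by (D1). Apply (D2) to that member's own family. By Menger's theorem, with capacity one on members, there are chains from $t$ to $x$ and from $t$ to $y$ that share no member. Join them and shortcut at repeated segments. At least one intermediate segment remains.

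In a $(3k+4)$-deep cell, (D2) and Menger's theorem give two chains from $x$ to $y$ that share no member. Replace each of their members by a chain of at least two $(3k+1)$-deep cells, and apply the induction hypothesis to these. The result is an expansion. ■

**Lemma A.3** *Let $\Gamma$ be a path or cycle in a network, and let $Z$ be a set of at most six vertices of $G$. There is a walk following $\Gamma$ through its hubs and bodies that visits each vertex of $Z$ at most once. It visits such a vertex only if it lies in a hub of $\Gamma$ or in a segment inner to a body of $\Gamma$. The walk is closed if $\Gamma$ is a cycle.*

**Proof** For each edge, choose a route whose interior avoids the vertices of $Z$ in segments outer to its body. Join consecutive routes by a path in their common hub. The claims follow because the bodies are disjoint and all hubs of $\Gamma$ are outer to them. ■

We use the theorem of Watkins and Mesner [16] in the following form. Suppose that three vertices $z_1,z_2,z_3$ of a 2-connected graph lie on no common cycle. Then there are disjoint sets $T_i\ni z_i$, each with exactly two outside neighbours, none of which lies in $T_1\cup T_2\cup T_3$, such that one of the following holds:

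1. the three pairs of neighbours have a common vertex;
2. deleting $T_1\cup T_2\cup T_3$ leaves two components, each containing one vertex of every pair.

**Lemma A.4** *Let $L_1,L_2,L_3$ be distinct edges of a cycle in a network, and let $h_i$ be an inner hub of $L_i$. Then the hubs and bodies of that cycle contain a cycle of $G$ meeting $h_1,h_2,h_3$.*

**Proof** Expand the given cycle to a cycle $\Gamma$ of the last network through $h_1,h_2,h_3$. In the subgraph induced by the hubs and bodies of $\Gamma$, contract each $h_i$ to a vertex $z_i$.

By Lemma A.3, no vertex other than $z_3$ separates $z_1$ from $z_2$. Nor does $z_3$, since one arc of $\Gamma$ avoids $L_3$. By symmetry, the three vertices lie in one block.

Suppose that they lie on no cycle, and apply the theorem above to that block. Let $Z$ be the union of the three pairs. Take the closed walk of Lemma A.3 and delete its excursions outside the block. It visits every $T_i$, and visits each vertex of $Z$ at most once. So it crosses each $T_i$ exactly once, from one neighbour to the other.

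In case 1, one visit to the common vertex would be adjacent in the walk to all three $T_i$. In case 2, the closed walk would change component exactly three times. Both are impossible. Hence the cycle exists, and we undo the contractions. ■

### A.2 Cores

Let $J$ now be a multigraph with two roots, obtained from an edge by repeated doubling in series ($J\cdot J$) or in parallel ($J\parallel J$).

**Definition A.2.1** A graph is *$J$-universal* if it is 2-connected and has a $J$-minor rooted at any two distinct vertices. A *$J$-core* of a link $(x,y,B)$ is a $J$-universal subgraph of $G[B]$ that meets three inner hubs of the link.

A core of a sublink, truncated or not, is a core of the link.

**Definition A.2.2** A *necklace* consists of three disjoint cores joined cyclically by three disjoint paths. A *theta* consists of four cores and two connected sets $X,Y$, all disjoint, with a path from each core to $X$ and one to $Y$. These eight paths are disjoint except for their ends in $X\cup Y$. In both definitions, the interiors of the paths avoid all the listed sets.

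**Lemma A.5** *A necklace of $J$-cores is $(J\cdot J)$-universal. A theta of $J$-cores has a $(J\parallel J)$-universal subgraph containing its cores.*

**Proof** A necklace is 2-connected. Let $p,p'$ be distinct vertices of it. It suffices to find a $p$–$p'$ path that crosses two cores in turn, entering and leaving each at distinct vertices.

If $p,p'$ lie in one core, join them to its two attachments by disjoint paths, and go round through the other two cores. Otherwise there are two ways round from $p$ to $p'$. Every core is crossed between distinct vertices by at least one of them, so one of them crosses two cores.

For a theta, shrink $X$ and $Y$ to minimal trees containing the ends of the paths. The result is 2-connected. Call a core with its two paths an *arm*.

Suppose that $p,p'$ lie in the same tree, say $X$. Delete an edge of $X$ between them. Both subtrees receive an arm, and one receives at least two. Merge the other with $Y$ through one of its own arms. In all other cases, $p$ and $p'$ can be joined to different trees by disjoint paths that use at most two arms. Either way, two arms remain between disjoint connected sets containing $p$ and $p'$. ■

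In the next two lemmas, "sufficiently high" depends only on $b$ and $J$.

### A.3 Parallel composition

**Lemma A.6** *Suppose that every sufficiently high link has a $J$-core. Then for every sufficiently high link $(x,y,B)$, the graph $G[B\cup x\cup y]$ contains a theta of $J$-cores of that link.*

**Proof** Suppose that there are arbitrarily high counterexamples, in varying graphs. Reversals, sublinks and truncations of counterexamples are counterexamples. We consider only heights at which cores exist, and make two extremal choices.

*First choice.* For a counterexample $L_0=(x,y,B_0)$, consider the connected subsets of $B_0$ that contain a core and touch $y$. They exist, because a core meets an inner hub. Let $f(L_0)\le b$ be the least number of outer segments other than $y$ met by such a set.

Let $f^*$ be the largest value taken by $f$ on arbitrarily high counterexamples. Choose $d$ such that $f\le f^*$ at all heights at least $d$. Call $L_0$ *extremal* if $f(L_0)=f^*$.

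For a sublink $L=(u,v,B)$ of an extremal $L_0$, with $u\ne y$, let $U(L)$ be the union of the components of $G[B\setminus y]$ that touch $u$. We claim:

> (∗) If $L$ has height at least $d$, then $U(L)$ contains a core of its truncation to height $d$.

Apply $f\le f^*$ to this truncation, reversed. We get a connected set $S\subseteq B$ that contains a core, touches $u$, and meets at most $f^*$ segments outer to $B$ other than $u$. If $S$ met $y$, it would meet at most $f^*-1$ segments outer to $B_0$ other than $y$. Indeed, this is immediate when $u$ is inner to $B_0$, and it contradicts extremality. So $S$ avoids $y$, which proves (∗) whenever $u$ is inner to $B_0$. We use (∗) only in this case.

*Second choice.* Call such a sublink *blocked* if $u$ is inner to $B_0$ and every route of $L$ meets $y$. There are arbitrarily high blocked sublinks: take an edge at $y$ in the expansion of $L_0$. In a blocked sublink we have:

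> (†) Every walk from $U(L)$ to $v$ with interior in $B$ meets $y$.

Call a connected subset of $U(L)$ *admissible* if it contains a core of $L$ and touches $y$. Such sets exist at heights at least $d$. Indeed, take the core given by (∗), and follow a walk from one of its hubs towards $v$, stopping just before $y$. Let $g(L)\le b$ be the least number of segments outer to $B$ met by an admissible set.

Let $g^*$ be the largest value taken by $g$ on arbitrarily high blocked sublinks of extremal links. Choose $d'\ge d$ such that $g\le g^*$ at all heights at least $d'$. Fix a blocked $L=(u,v,B)$ with $g(L)=g^*$ and height at least $d+d'+2$.

*The set $X$.* By (∗), some inner hub $h$ of the $d$-th network of $L$ lies in $U(L)$. Follow a path of that network from $h$ to $v$, avoiding $u$. By (†), one of its edges has no route avoiding $y$. Let $L'=(u',v',B')$ be the first such edge. Then $u'$ is inner to $B$ and $u'\subseteq U(L)$.

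In the second network of $L'$, take all hubs that can be reached from $u'$ along edges having a route that avoids $y$. Let $X$ be the union of these hubs and of one such route for each of these edges. Then $X$ is connected and contained in $U(L)$.

The hub $v'$ is not reached. Hence at least four edges $L_i=(u_i,v_i,B_i)$ go from a reached hub $u_i$ to an unreached hub $v_i$. They are blocked, and $U(L_i)\subseteq U(L)$.

Choose an admissible set $S_i$ for $L_i$ that meets at most $g^*$ segments outer to $B_i$. It is admissible for $L$, so it meets at least $g^*$ segments outer to $B$. It therefore meets no segment that is outer to $B_i$ and inner to $B$. In particular it avoids the hubs in $X$. The routes in $X$ have their interiors in other bodies, so $S_i\cap X=\emptyset$.

*The paths.* Let $C_i\subseteq S_i$ be a core of $L_i$. In $G[B_i\cup X\cup y]$, contract $X$ and $y$ to two vertices. We show that no single vertex separates $C_i$ from this pair.

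The vertex $X$ does not, because $S_i$ touches $y$. The vertex $y$ does not, because $S_i\subseteq U(L_i)$. For any other vertex $z$, choose an inner hub $h_i$ of $L_i$ that meets $C_i$ and does not contain $z$. Lemma A.3 gives a walk from $u_i$ through $h_i$ to $v_i$ that visits $z$ at most once. One of its two halves avoids $z$. The half towards $u_i$ ends in $X$, and the other meets $y$ by (†).

By Menger's theorem, $C_i$ has disjoint paths to $X$ and to $y$ with interiors in $B_i$. The $B_i$ are disjoint, so we obtain a theta with $Y=y$. This contradicts the choice of $L_0$. ■

### A.4 Series composition

**Lemma A.7** *Suppose that every sufficiently high link has a $J$-core. Then for every sufficiently high link $(x,y,B)$, the graph $G[B\cup x\cup y]$ contains a necklace of $J$-cores of that link.*

**Proof** Work in the component of $G[B\cup x\cup y]$ containing the hubs, and suppose that it has no necklace.

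*A theta gives a separation of order two.* Let $C_1,C_2,C_3$ be cores of a theta. Join $C_1$ to $C_2$ by a path $\pi$ through $X$ and a path $\pi'$ through $Y$. Put $\Omega=C_1\cup C_2\cup\pi\cup\pi'$. There are two disjoint paths from $C_3$ to $\Omega$, ending at $q\in\pi$ and $q'\in\pi'$.

Suppose that there are three disjoint paths from $C_3$ to $\Omega$. By the augmenting form of Menger's theorem [13], we can choose them with ends $q,q'$ and some $q''$. If $q''$ lies on $\pi$ or $\pi'$, divert that path through $C_3$ to obtain a necklace. Otherwise, say $q''\in C_1$. We then obtain a necklace by going from $C_1$ to $C_3$ via $q''$, on to $C_2$ via $q$ and $\pi$, and back along $\pi'$.

So two vertices, the *poles*, separate $C_3$ from $\Omega$. The corresponding separation has two *sides*, which meet in the poles. Since $C_1$ and $C_3$ are joined by two disjoint paths, each side contains a core with two disjoint paths to the poles.

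*Three disjoint sides.* Choose edges $L_1,L_2,L_3$ on a cycle of the second network, with bodies $B_1,B_2,B_3$. Inside $L_i$, take a sublink with both ends inner to $B_i$, and let $L_i'$ be an edge of its expansion. Apply Lemma A.6 to $L_i'$, and take the separation just constructed.

Each core meets three hubs of $L_i'$. Thus each side contains a whole hub of $L_i'$ that has no pole. The last network of $L_i'$ becomes 2-connected when its ends are joined by a path, and the rest of the expansion provides such a path. Hence these two hubs lie on a cycle of the last network whose hubs and bodies are contained in $B_i$.

Apply Lemma A.3 to this cycle, with $Z$ the set of poles. The closed walk lies in $B_i$ and must visit both poles. So both poles lie in segments inner to $B_i$.

Deleting $L_i$ leaves the second network connected. The hubs that are not inner to $B_i$ can therefore all be joined without using these poles, so they lie on one side. Let $W_i$ be the other side. It contains a core with disjoint paths to the poles, and an inner hub $h_i$ of $L_i$ that has no pole.

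For $j\ne i$, the closed walk through the poles of $W_j$ lies in $B_j$. It avoids the poles of $W_i$ and meets a hub outside $W_i$. So the poles of $W_j$ lie outside $W_i$. By symmetry, $W_i\cap W_j$ has no outside neighbour. As we work in a connected graph, it is empty.

*The necklace.* Lemma A.4 gives a cycle meeting $h_1,h_2,h_3$. It crosses each $W_i$ once, from one pole to the other. Replace that crossing by the core in $W_i$ and its two paths. This is a necklace, a contradiction. ■

**Proof of Theorem A.1** We show by induction that, for every $J$ obtained by doublings, each sufficiently high link has a $J$-core. First pass to a sublink with both ends inner, so that everything constructed lies in the original body.

If $J$ is an edge, Lemma A.4 gives a cycle meeting three inner hubs, and this is a core. Lemmas A.5, A.6 and A.7 give the step from $J$ to $J\parallel J$ and to $J\cdot J$.

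Every graph of treewidth at most two is a subgraph of a graph built from edges by series and parallel compositions. By induction on these compositions, it is a minor of a graph obtained by sufficiently many alternating doublings. Lemma A.2 completes the proof. ■
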